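# Combining Closed Nominal Theories: How Modularity Fails and How to Restore It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For first-order theories over disjoint signatures, three properties pass from the components to the union: decidability of the word problem, decidability of unification with free symbols, and confluence. We show that all three transfer theorems are false for closed nominal theories. There is a finite convergent closed rewrite system, with decidable unification, whose word problem becomes undecidable when a new commutative symbol is added. Moreover, confluence modulo commutativity is undecidable for finite closed systems that terminate modulo commutativity.

We then determine the exact repair, for consistent closed theories over disjoint binding signatures. Each property has a stronger form, involving constants with permutation symmetries, which does pass to unions. The stronger form holds precisely when the ordinary property survives the addition of free symbols and one associative-commutative symbol. As an application, nominal unification is decidable modulo disjoint unions of free binders and the theories of commutativity, associativity, associativity-commutativity, groups, exclusive or, and commuting or vacuous quantifiers.

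## 1. Introduction

This paper is about assembling equational reasoning for a language with binders from reasoning about its parts. A typical language has some laws that involve binding, such as

$$\forall_C:\ \vdash \forall[a]\forall[b]X\approx\forall[b]\forall[a]X,\qquad\qquad \forall_e:\ a\#X\vdash\forall[a]X\approx X.$$

It also has laws for other symbols, such as commutativity ($\mathcal C$), associativity ($\mathcal A$) or both ($\mathcal{AC}$). Fernández, Nantes-Sobrinho and Santaguida [14] solve equations in such languages by narrowing. They split the theory into rules $\mathcal R$ and identities $\mathcal E$, and require that $\mathcal R$ be convergent modulo $\mathcal E$ and that $\mathcal E$ have a unification algorithm. They point out that very few such algorithms are known in the nominal setting.

In first-order reasoning, hypotheses of this kind are checked with four classical tools. For disjoint signatures, decidability of the word problem passes to the union (Pigozzi [20]). So do decidability of unification with free symbols (Baader and Schulz [5]) and confluence (Toyama [23]). Finally, critical pairs decide confluence modulo $\mathcal C$ for finite $\mathcal C$-terminating systems [19]. Closed nominal rules resemble first-order rules enough to have a critical pair lemma [12], so one might expect these tools to carry over.

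We prove that none of the four carries over, and we find hypotheses under which they do. Throughout, theories are closed and consistent, and symbols have fixed binding arities (§2).

- **Failure.** A single convergent system, combined with a commutative symbol that does not occur in it, refutes the three transfer theorems (Theorem 2). Confluence modulo $\mathcal C$ is undecidable for finite $\mathcal C$-terminating systems (Theorem 3).
- **Combination.** The three transfer theorems hold when the components have the relevant property for *symmetric constants* (Theorems 4–6). Confluence modulo $\mathcal C$ with these constants is decidable for finite systems that are $\mathcal C$-terminating with them (Theorem 7).
- **Optimality.** The hypotheses of Theorems 4–6 are necessary already for combination with free symbols and one $\mathcal{AC}$ symbol (Theorem 8). We also characterise the first-order theories whose addition always preserves decidability of the word problem with free symbols (Theorem 9).
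- **Decision procedures.** Nominal unification is decidable modulo all disjoint unions of the theories listed in Proposition 1. These include associativity, groups, $\forall_C$ and $\forall_e$.

### 1.1. The Obstruction at a Glance

Consider the closed rules

$$f([a][b]X,[a][b]X)\to g([a][b]X),\qquad f([a][b]X,[b][a]X)\to 0,\qquad a,b\#X\vdash g([a][b]X)\to 0.$$

The first two apply to the same term only when swapping $a$ and $b$ fixes the value of $X$. For an ordinary term, this means that neither atom is free in it. The third rule then joins the two results, so the system is confluent.

Now add a commutative symbol $\oplus$. The swapping fixes $a\oplus b$, although both atoms are free in it. Hence $f([a][b]a\oplus b,[a][b]a\oplus b)$ has two normal forms. The rules cannot look inside $a\oplus b$, but they can observe its symmetry.

First-order combination methods replace a foreign subterm by a constant. With binders, that constant must record the free atoms of the subterm and the permutations that fix it. Our positive results show that it need record nothing else.

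### 1.2. Organisation of the paper

§2 fixes the definitions and §3 describes the free models of a disjoint union. §4 contains the counterexamples and §5 the combination theorems. §6 verifies their hypotheses for particular theories, and §7 proves optimality. Earlier work is discussed in §8, and §9 concludes.

## 2. Preliminaries

We use nominal sets as in [21], and nominal algebra and rewriting as in [12, 13, 15].

### 2.1. Nominal Syntax and Closed Theories

Let $\mathbb A$ be the set of atoms. The finite permutations of $\mathbb A$ act on a nominal set, and each element $m$ has a least finite support $\mathrm{supp}(m)$. We write $a\#m$ for $a\notin\mathrm{supp}(m)$. A map is *supported by* $B\subseteq\mathbb A$ if it commutes with the permutations fixing $B$ pointwise. Such a map preserves the freshness of atoms outside $B$. It is *equivariant* if $B=\emptyset$.

A signature is a recursive set of symbols, each with a *binding arity* $(k_1,\dots,k_n)$. Terms are given by

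$$t::=a\mid\pi\cdot X\mid f([\bar a_1]t_1,\dots,[\bar a_n]t_n),$$

where $\bar a_i$ is a list of $k_i$ distinct atoms. Thus abstractions occur only as arguments of symbols, and variables do not stand for bare abstractions.

An identity has the form $\nabla\vdash l\approx r$, where $\nabla$ is a finite set of constraints $a\#X$. In a rule $\nabla\vdash l\to r$, the term $l$ is headed by a symbol and contains all variables of $\nabla$ and $r$. A *copy* is obtained by renaming atoms and variables bijectively. An identity or rule is *closed* if a copy with new atoms and variables matches it, assuming the new atoms fresh for the old variables [13, 14].

A *theory* is a set of closed identities. A *rewrite system* is a set of closed rules, and is also read as a theory. We write $\mathcal F$ for the theory with no identities and infinitely many symbols of every binding arity. Unions of theories are always over disjoint signatures.

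### 2.2. Symmetric Constants and Free Models

**Definition 1 (Symmetric constant).** The *type* of an element $m$ of a nominal set is $(S,G)$, where $S=\mathrm{supp}(m)$ and $G$ is the group of permutations of $S$ that fix $m$. For any finite $S$ and $G\le\mathrm{Sym}(S)$, a *symmetric constant* of type $(S,G)$ is a new object $c$ with an orbit in which $\pi\cdot c=c$ exactly when $\pi$ restricts to an element of $G$. It is *rigid* if $G$ is trivial.

If $m$ is supported by $S$ and fixed by $G$, then $\pi\cdot c\mapsto\pi\cdot m$ is a well-defined equivariant map. It is a bijection of orbits if $m$ has type $(S,G)$.

A *set of constants* is a nominal set $K$, disjoint from $\mathbb A$, containing a distinguished element $d$ with empty support. Let $\mathrm{Tm}(K)$ be the nominal set of variable-free terms, modulo $\alpha$, with the elements of $K$ as additional leaves. An *instance* of an identity or rule is a pair $(l\sigma,r\sigma)$, where $\nabla\vdash(l,r)$ is a copy and the valuation $\sigma$ satisfies $\nabla$. A *step* replaces $l\sigma$ by $r\sigma$ in a context.

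Closedness is used only through the following fact.

> **(Cl)** For any finite $B\subseteq\mathbb A$, every instance is also an instance of a copy with no atom in $B$.

Indeed, choose the new atoms outside $B$ and fresh for $\sigma$, and compose the matcher with $\sigma$.

Rewrite steps do not enlarge supports. To see this, take a copy whose atoms are fresh for $l\sigma$ and $r\sigma$. A free atom of $r\sigma$ is then free in some $\sigma(X)$, and hence in $l\sigma$. Consequently, a step can be performed on any $\alpha$-representative, and a valuation still satisfies $\nabla$ after its values are rewritten.

As in first-order rewriting, it follows that a one-step peak is joinable unless it is a *proper overlap*: one redex lies at a symbol position of the other's left-hand side. The same holds modulo $\mathcal C$, where terms are trees with some unordered nodes.

A *model* of $\mathcal T$ is a nominal set with equivariant interpretations of atoms and symbols, in which every identity holds under all valuations satisfying its $\nabla$. Let $F_{\mathcal T}(K)$ be $\mathrm{Tm}(K)$ modulo the steps of $\mathcal T$. Atoms fresh for a class can be removed from a representative by swapping them with new atoms, so $F_{\mathcal T}(K)$ is a model. For first-order $\mathcal T$, it is the ordinary free algebra on $K\cup\mathbb A$.

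We assume that every theory is *consistent*: it does not identify two distinct constants with empty support. Confluent systems are consistent.

**Lemma 1.** *Let $M$ be a model of $\mathcal T$. Let $h:K\cup\mathbb A\to M$ be supported by a finite set $B$, with $h(a)=a$ for $a\notin B$. Define $\hat h(t)$ by choosing the bound atoms of $t$ outside $B$, applying $h$ to the leaves, and evaluating in $M$. Then $\hat h$ is supported by $B$ and factors through $F_{\mathcal T}(K)$. If $M=F_{\mathcal T}(L)$, it sends the steps of any rewrite system to steps modulo $\mathcal T$.*

*Proof.* Since $h$ commutes with permutations fixing $B$, the map $\hat h$ is well defined and supported by $B$. Consider a step using $(l\sigma,r\sigma)$. Take the binders of its context outside $B$. By (Cl), take the atoms of the copy outside $B$ too. Then $\hat h(l\sigma)=l(\hat h\sigma)$ and $\hat h(r\sigma)=r(\hat h\sigma)$, and $\hat h\sigma$ satisfies $\nabla$. Both claims follow. ∎

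The case $B=\emptyset$ says that $F_{\mathcal T}(K)$ is the free model on $K$.

**Lemma 2.** *The map $K\cup\mathbb A\to F_{\mathcal T}(K)$ is injective. If $K\subseteq L$, then $F_{\mathcal T}(K)$ embeds in $F_{\mathcal T}(L)$, and elements outside $K\cup\mathbb A$ remain outside $L\cup\mathbb A$.*

*Proof.* Given distinct $x,y\in K\cup\mathbb A$, send $x$ to a second constant $d'$ with empty support. Send $y$ and all remaining constants to $d$, and fix the remaining atoms. This map is finitely supported, so Lemma 1 and consistency separate $x$ from $y$.

The retraction sending $L\setminus K$ to $d$ induces a left inverse of $F_{\mathcal T}(K)\to F_{\mathcal T}(L)$. It maps $L\cup\mathbb A$ into $K\cup\mathbb A$. ∎

### 2.3. Word Problems, Unification and Confluence

In a judgement with context $\Delta$ and atoms $A$, a variable $X$ behaves as a rigid constant with support $\{a\in A: a\#X\notin\Delta\}$. As usual for closed theories, new atoms are available and are fresh for it. We therefore state the ordinary word problem and ordinary confluence using rigid constants.

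A *unification problem* is a finite set of equations $s\approx_?t$ and constraints $a\#_?t$. It is solvable if a valuation in $F_{\mathcal T}(\{d\})$ satisfies it. This is ordinary nominal unifiability. The variables of a unifier can be replaced by $d$. Conversely, $d$ can be replaced by a variable for which all the atoms involved are fresh.

A *restricted problem* may also mention $d$ and finitely many symmetric constants, and has a linear order $<$ on its variables and symmetric constants. Its solutions lie in the free model on these constants. The value of $X$ must have a representative using only $d$ and the orbits of constants $c<X$. This adapts the linear constant restrictions of [5].

**Definition 2.** We consider three properties and their symmetric forms.

| Ordinary form | Symmetric form |
|---|---|
| **W**: equality of terms with rigid constants is decidable | **W\***: equality of terms with symmetric constants is decidable |
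| **U**: unification problems are decidable | **U\***: restricted problems are decidable |
| **CR**: rewriting is confluent on terms with rigid constants | **CR\***: rewriting is confluent on every $\mathrm{Tm}(K)$ |

The types of the constants are part of the input.

Each symmetric form implies the ordinary one. In statements about confluence, $\mathcal C$, $\mathcal A$, $\mathcal{AC}$ and $\forall_C$ are read as rules in both directions. Confluence with these rules is the same as confluence modulo the identities.

**Lemma 3.** *Let $A$ be the set of atoms of a solvable problem, restricted or not, including the supports of its constants. The problem has a solution represented by terms that obey the restrictions and have all their free atoms in $A$.*

*Proof.* Choose representatives of a solution that obey the restrictions, and let $B$ be their set of free atoms outside $A$. Let $h$ send to $d$ the atoms of $B$ and the constants whose support meets $B$, and fix everything else.

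By Lemma 1, $\hat h$ acts on the free model. It commutes with the permutations and binding operations of the problem, fixes its atoms and constants, and preserves the freshness of atoms in $A$. So it maps the solution to a solution. It removes $B$ from the representatives and introduces no constant other than $d$. ∎

By naming subterms with new variables, every problem can be made *flat*. Each equation then equates a variable with a leaf or with some $f([\bar a_1]Y_1,\dots,[\bar a_n]Y_n)$, and freshness constraints apply only to variables.

## 3. Free Models of a Disjoint Union

Let $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_n$, with signatures $\Sigma_i$, and write $F_i$ for $F_{\mathcal T_i}$. The following construction is known for ordinary sets [1, 6]. Lemma 2 makes it available for closed nominal theories.

**Theorem 1 (Layers).** *The model $M=F_{\mathcal T}(K)$ is a disjoint union of nominal sets $K,\mathbb A,P_1,\dots,P_n$ with the following properties, where $K_i=K\cup\bigcup_{j\ne i}P_j$.*

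1. *As a model of $\mathcal T_i$, $M$ is the free model $F_i(K_i)$.*
2. *There is a permutation-invariant rank $M\to\mathbb N$, zero on $K\cup\mathbb A$, such that every $m\in P_i$ is the value of a $\Sigma_i$-term whose constants lie in $K_i$ and have smaller rank than $m$.*

*Proof.* Put $P_i^0=\emptyset$ and

$$K_i^r=K\sqcup\bigsqcup_{j\ne i}P_j^r,\qquad P_i^{r+1}=F_i(K_i^r)\setminus(K_i^r\cup\mathbb A).$$

By Lemma 2, equivariant injections $P_j^{r-1}\to P_j^r$ induce equivariant injections $P_i^r\to P_i^{r+1}$. Starting from the empty maps, regard all of these as inclusions. Let $P_i=\bigcup_rP_i^r$, and give each element the least $r$ at which it appears as its rank.

A term has finitely many leaves, so

$$F_i(K_i)=\bigcup_rF_i(K_i^r)=K_i\sqcup\mathbb A\sqcup P_i.$$

The right-hand side is the same nominal set $M$ for every $i$. Hence $M$ is a model of $\mathcal T$ with properties 1 and 2.

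An equivariant map from $K$ to a model of $\mathcal T$ extends successively to the sets $P_i^{r+1}$, by freeness of $F_i(K_i^r)$. By induction, the extensions are compatible and uniquely determined. Their union is a homomorphism for every $\Sigma_i$. So $M$ is the free model of $\mathcal T$ on $K$. ∎

In particular, $\mathcal T$ is consistent. Note that $K_i$ may contain non-rigid constants even when $K$ does not.

## 4. Failure of the Classical Theorems

### 4.1. Word Problems, Unification and Confluence

Fix a finite Thue system with an undecidable word problem [22], over an alphabet $\Omega$. Regard the letters as unary symbols, and add a nullary symbol $e$. Consider the *moves*

$$(Y,x(Z))\leftrightarrow(x(Y),Z),\qquad (Y,u(Z))\leftrightarrow(Y,v(Z)),$$

one for each letter $x$ and one for each defining relation $u=v$. Moves connect $(e,u(e))$ to $(e,v(e))$ whenever the words $u$ and $v$ are equivalent. Write the $j$-th move as $s_j\leftrightarrow t_j$.

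For a prime $p$, let $\bar a=a_1\dots a_p$ and $\bar a'=a_2\dots a_pa_1$, and let $\gamma$ be the cycle $(a_1\,\dots\,a_p)$. In any nominal set,

$$[\bar a]m=[\bar a']m\iff\gamma\cdot m=m.\tag{1}$$

The finite system $\mathcal R_p$ has a symbol $f_j$ for each move, a symbol $g$, and the closed rules

$$\begin{aligned}
&\vdash f_j([\bar a]X,[\bar a]X,Y,Z)\to g([\bar a]X,s_j),\\
&\vdash f_j([\bar a]X,[\bar a']X,Y,Z)\to g([\bar a]X,t_j),\\
\bar a\#X&\vdash g([\bar a]X,Y,Z)\to e.
\end{aligned}$$

**Lemma 4.** *The system $\mathcal R_p\cup\mathcal F$ terminates and has CR, W and U.*

*Proof.* Give each $f_j$ weight 2, give $g$ weight 1, and give everything else weight 0. Every step decreases the total weight.

The only proper overlaps with different reducts are between the two rules for $f_j$. By (1), the value $t$ of $X$ is then fixed by $\gamma$. By induction on terms, a permutation fixing a term with rigid constants fixes each of its free atoms. Thus $\bar a\#t$, and both reducts rewrite to $e$. Newman's lemma gives CR, and W follows.

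For U, take a flat problem and a solution in normal form, supported by the atoms of the problem. A symbol applied to normal arguments reaches normal form in at most two steps, both at the root. Guess these steps for each equation, using copies of the rules with new atoms and variables. Each guess gives a syntactic nominal unification problem, which is decidable [24]. Its solutions solve the original problem, and the given solution extends to a solution of one such guess. ∎

In fact, basic narrowing from any right-hand side of $\mathcal R_p$ stops after at most one step. So $\mathcal R_p$ also meets the termination criterion of [14, §6.1].

**Lemma 5.** *Let $\mathcal T$ be a union with $\mathcal T_1=\mathcal R_p$. Suppose that the set $K_1\subseteq F_{\mathcal T}(\{d\})$ contains an element $w$ with $\gamma\cdot w=w$ and $a_1\in\mathrm{supp}(w)$. Then $\mathcal T$ does not have W.*

*Proof.* Put $\kappa=[\bar a]w$. We claim that

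$$g(\kappa,e,u(e))=g(\kappa,e,v(e))\tag{2}$$

holds exactly when $u$ and $v$ are equivalent words. By (1), both rules for $f_j$ apply to $f_j(\kappa,\kappa,Y,Z)$. Hence $g(\kappa,s_j)=g(\kappa,t_j)$ for all values of $Y$ and $Z$, and equivalent words satisfy (2).

For the converse, define a model on $K_1\sqcup\mathbb A\sqcup\Omega^*\sqcup\{\bot\}$. Interpret $e$ as the empty word. A letter prefixes itself to a word and sends every other element to $\bot$. Interpret $g([\bar a]m,y,z)$ as follows.

- If $\bar a\#m$, it is the empty word.
- Otherwise, if $y,z\in\Omega^*$, it is a fixed representative of the Thue class of $\mathrm{reverse}(y)\,z$.
- In the remaining case it is $\bot$.

Moves do not change this value. Define $f_j$ by the right-hand side of its first rule, ignoring its second argument. This is a model of $\mathcal R_p$. By Theorem 1, $F_{\mathcal T}(\{d\})$ maps to it by an $\mathcal R_p$-homomorphism fixing $w$. So (2) implies that $u$ and $v$ are equivalent. ∎

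**Theorem 2.** *The finite closed system $\mathcal R_2$ is convergent and has decidable word and unification problems, also with free symbols. Let $\mathcal C$ be commutativity of a new symbol $\oplus$.*

1. *The word and unification problems of $\mathcal R_2\cup\mathcal C$ are undecidable.*
2. *The union of $\mathcal R_2$ with the confluent system $\{X\oplus Y\to Y\oplus X\}$ is not confluent.*

*Proof.* The first assertion is Lemma 4. For part 1, apply Lemma 5 to $w=a_1\oplus a_2$. The equations (2) are ground, so they are also unification problems.

For part 2, let $\kappa=[a_1][a_2](a_1\oplus a_2)$, and let $j$ be the move for a letter $x$. The term $f_j(\kappa,\kappa,e,e)$ rewrites to $g(\kappa,e,x(e))$. After commuting its second argument, it also rewrites to $g(\kappa,x(e),e)$. Only commutations apply to these terms and their reducts, so they are not joinable. ∎

Commutativity with free symbols has W and U [3]. Thus both components satisfy the hypotheses of the classical transfer theorems.

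### 4.2. Confluence Modulo Commutativity

**Theorem 3.** *It is undecidable whether a finite closed $\mathcal C$-terminating system is confluent modulo $\mathcal C$ over its own signature. This holds with a single commutative symbol.*

*Proof.* Take a deterministic two-counter machine. Write its configurations as $q(s^m(0),s^n(0))$, with a binary symbol $q$ for each state. Its instructions have the forms

$$q(Y,Z)\to q'(s(Y),Z),\qquad q(0,Z)\to q'(0,Z),\qquad q(s(Y),Z)\to q'(Y,Z),$$

and likewise for the second counter. Their left-hand sides do not overlap. Halting from $q_0(0,0)$ is undecidable [17].

Add symbols $f,h,\oplus$ and the rules

$$\begin{array}{lrl}
\text{(i)}&&\vdash f([a][b]X,[b][a]X)\to0,\\
\text{(ii)}&&\vdash f([a][b]X,[a][b]X)\to h([a][b]X,q_0(0,0)),\\
\text{(iii)}&a,b\#X&\vdash h([a][b]X,Z)\to0,\\
\text{(iv)}&&\vdash h([a][b]s(X),u)\to h([a][b]X,v)\quad\text{for each instruction }u\to v,\\
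\text{(v)}&&\vdash h([a][b]k(\dots),Z)\to0\quad\text{for each symbol }k\ne s.
\end{array}$$

In (v), the arguments of $k$ are distinct new variables under new binders.

Give $f$ weight 2 and $h$ weight 1. All rules except (iv) decrease the total weight. Rule (iv) preserves it, and decreases the total length of the chains of $s$ at the top of first arguments of $h$. Both quantities are invariant under $\mathcal C$, so the system is $\mathcal C$-terminating.

Overlaps of (iii) with (iv) or (v) join at $0$. If $k(\dots)$ is itself contracted inside an instance of (v), its reduct is headed by $0$ or $h$, so (v) still applies. The only other proper overlap with different reducts is between (i) and (ii). It yields $0$ and $h([a][b]t,q_0(0,0))$, where $(a\ b)$ fixes $t$ modulo $\mathcal C$.

Suppose the machine does not halt. Write $t=s^n(t')$ with $t'$ not headed by $s$. Then $n$ applications of (iv) reach a term $h([a][b]t',u)$. If $t'$ is headed by a symbol, (v) applies. Otherwise $t'$ is an atom or a rigid constant fixed by $(a\ b)$, so (iii) applies. All peaks join, and the system is confluent modulo $\mathcal C$.

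Suppose the machine halts in configuration $u$ after $n$ steps. Taking $t=s^{n+1}(a\oplus b)$ gives the distinct normal forms $0$ and $h([a][b]s(a\oplus b),u)$. ∎

## 5. Combination with Symmetric Constants

We keep the notation of Theorem 1.

### 5.1. The Word Problem

**Theorem 4.** *If every $\mathcal T_i$ has W\*, then so does $\mathcal T$.*

*Proof.* Let $K$ consist of $d$ and the orbits of the input constants. We maintain sets $Q_i\subseteq P_i$, each given by finitely many symmetric constants and initially empty. With each constant of $Q_i$ we store a $\Sigma_i$-term over $L_i=K\cup\bigcup_{j\ne i}Q_j$ that has it as its value. Working from the leaves upwards, we compute the value of each input subterm as an element of $K\cup\mathbb A\cup\bigcup_jQ_j$.

Suppose the subterm is headed by a symbol of $\Sigma_i$. Replace its arguments by their values, and replace values in $Q_i$ by their stored terms, suitably permuted. This gives a $\Sigma_i$-term $u$ over $L_i$. By Theorem 1 and Lemma 2, $F_i(L_i)$ embeds in $M$. So the algorithm for $\mathcal T_i$ decides equality in $M$ between such terms.

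We can now compute the type $(S,G)$ of the value of $u$. A free atom $a$ of $u$ belongs to $S$ exactly when $(a\ b)\cdot u$ differs from $u$ for a new atom $b$. The group $G$ is found by testing the permutations of $S$.

Only finitely many elements of $K\cup\mathbb A\cup\bigcup_jQ_j$ have support $S$. Compare $u$ with each. If none is equal to it, Lemma 2 shows that its value lies in a new orbit of $P_i$. Add that orbit to $Q_i$ and store $u$.

Finally, compare the values of the two input terms. ∎

### 5.2. Unification

Let $\Gamma$ be a flat unification problem for $\mathcal T$, with atoms $A$. Adapting the decomposition of [5], define a *guess* to consist of:

1. a subset $\mathcal Z$ of the variables, and a substitution $\theta$ sending every other variable to $d$, to an atom of $A$, or to $\pi\cdot Z$ with $Z\in\mathcal Z$ and $\pi\in\mathrm{Sym}(A)$;
2. for each $Z\in\mathcal Z$, an index $i(Z)$ and a type $(S_Z,G_Z)$ with $S_Z\subseteq A$;
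3. a linear order on $\mathcal Z$.

There are finitely many guesses. Each determines restricted problems $\Gamma_1,\dots,\Gamma_n$.

The variables of $\Gamma_i$ are the $Z$ with $i(Z)=i$. Every other $Z$ is read as a symmetric constant of type $(S_Z,G_Z)$. The problem $\Gamma_i$ contains all constraints of $\Gamma\theta$ that have no symbol outside $\Sigma_i$. For each of its variables $Z$, it also contains

$$a\#_?Z\quad(a\in A\setminus S_Z),\qquad\qquad \pi\cdot Z\approx_?Z\quad(\pi\in G_Z).\tag{3}$$

**Lemma 6 (Soundness).** *If all $\Gamma_i$ are solvable for some guess, then $\Gamma$ is solvable.*

*Proof.* By Lemma 3, choose solutions $\sigma_i$ supported by $A$. By (3), $\sigma_{i(Z)}(Z)$ is supported by $S_Z$ and fixed by $G_Z$. We define $\tau(Z)\in F_{\mathcal T}(\{d\})$ with the same two properties, by induction along the order.

The value $\sigma_{i(Z)}(Z)$ lies in the free model on $d$ and the constants $Z'<Z$. By induction, sending these constants to $\tau(Z')$ and fixing $d$ defines an equivariant map. Let $\tau(Z)$ be the image of $\sigma_{i(Z)}(Z)$ under its homomorphic extension. Equivariance preserves the two properties.

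Now fix $i$. The homomorphism sending every constant $Z$ of $\Gamma_i$ to $\tau(Z)$ sends $\sigma_i(Z)$ to $\tau(Z)$ for every variable $Z$. So $\tau$ satisfies the constraints of $\Gamma_i$. It therefore solves $\Gamma\theta$. ∎

**Lemma 7 (Completeness).** *If $\Gamma$ is solvable, then all $\Gamma_i$ are solvable for some guess.*

*Proof.* Let $\tau$ be a solution supported by $A$. For each orbit in $\bigcup_iP_i$ containing a value of $\tau$, put one variable with such a value in $\mathcal Z$. Two elements of one orbit that are supported by $A$ differ by a permutation of $A$. So there is a substitution $\theta$ of the required form that agrees with $\tau$.

Choose $i(Z)$ so that $\tau(Z)\in P_{i(Z)}$, and let $(S_Z,G_Z)$ be the type of $\tau(Z)$. Order $\mathcal Z$ by the rank of $\tau(Z)$, breaking ties arbitrarily.

Fix $i$. Define $h$ on $K_i$ by sending $\pi\cdot\tau(Z)$ to the constant $\pi\cdot Z$ when $i(Z)\ne i$, and everything else to $d$. This map is well defined and equivariant, since the orbits are distinct and the types agree. By Theorem 1, it extends to a $\Sigma_i$-homomorphism $\hat h$ on $M$. Then $\hat h\tau$ satisfies the constraints of $\Gamma_i$.

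If $i(Z)=i$, then $\tau(Z)$ is represented using constants of smaller rank. The map $h$ sends these to $d$ or into the orbits of constants below $Z$. So the restrictions hold too. ∎

The two lemmas give the combination theorem.

**Theorem 5.** *If every $\mathcal T_i$ has U\*, then $\mathcal T$ has U.*

Theorem 8 strengthens the conclusion to U\*.

**Example 1.** Let $*$ be associative and let $\forall$ satisfy $\forall_C$. Consider

$$\forall[a]\forall[b](X*a)\approx_?\forall[a]\forall[b](b*X).$$

Name the two bodies $Y$ and $Y'$, and guess $Y'=(a\ b)\cdot Y$. The equation for the quantifiers then holds with $Y$ as a constant. The associative component is $(a\ b)\cdot(X*a)\approx_?b*X$, which is solved by $X=a*b$.

### 5.3. Confluence

Now let the $\mathcal T_i$ be rewrite systems with CR\*. Write $\langle t\rangle$ for the value of $t\in\mathrm{Tm}(K)$ in $M$.

A class may have symmetries that none of its terms has, so we cannot choose representatives equivariantly. Instead, we join terms whenever a rule needs them to be equal.

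Fix $i$. Let $U\subseteq\mathrm{Tm}(K)$ contain $K$ and be closed under permutations and rewriting. Assume that its terms have values in $K_i$, and that any two with the same value are joinable. For a $\Sigma_i$-term $w$ with constants in $U$, define:

- $|w|\in\mathrm{Tm}(K)$, by inserting the terms at the leaves;
- $\overline w$, by replacing each leaf $u\in U$ with the constant $\langle u\rangle\in K_i$.

Write $w\Rightarrow w'$ if $w'$ is obtained by replacing leaves with their reducts. Then $|w|\to^*|w'|$ and $\overline w=\overline{w'}$.

**Lemma 8 (Lifting).**

1. *If $\overline v=\overline w$, then $v$ and $w$ have a common $\Rightarrow$-reduct.*
2. *If $\overline w\to_{\mathcal T_i}z$, there is $w'$ with $|w|\to^*|w'|$ and $\overline{w'}=z$.*

*Proof.* Part 1 follows by induction, after renaming corresponding binders to the same new atoms. Corresponding leaves in $U$ have the same value, so they are joinable.

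For part 2, it suffices to treat a root step, with $\overline w=l\sigma$ and $z=r\sigma$. The constants in each $\sigma(X)$ are values of terms in $U$. Choose $\tau(X)$ with $\overline{\tau(X)}=\sigma(X)$. By swapping unwanted atoms with new ones, we can make $\tau$ satisfy $\nabla$.

By part 1, $w$ and $l\tau$ have a common $\Rightarrow$-reduct. In it, each occurrence of $X$ in $l$ is filled by a suitably permuted $\Rightarrow$-reduct of $\tau(X)$. Applying part 1 repeatedly gives these reducts a common reduct $\tau'(X)$. Thus $w\Rightarrow l\tau'$. Supports do not grow, so $\tau'$ satisfies $\nabla$. Take $w'=r\tau'$. ∎

**Theorem 6.** *If every rewrite system $\mathcal T_i$ has CR\*, then so does $\mathcal T$. No termination or linearity assumption is needed.*

*Proof.* On each branch of a term, count the maximal blocks of consecutive symbols from one signature. The *height* is the largest such count. Rewriting does not increase it.

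The *aliens* of a term headed in $\Sigma_i$ are its maximal subterms headed by a symbol outside $\Sigma_i$. Call atoms and constants *clean*. Call a term headed in $\Sigma_i$ clean if its value lies in $P_i$ and its aliens are clean.

We prove by induction on $h$ that, for terms of height at most $h$:

- (a) every term rewrites to a clean term;
- (b) terms with the same value are joinable.

For $h=0$, this follows from Theorem 1. For $h>0$, let $U_i$ be the set of terms of height less than $h$ with values in $K_i$. By induction, Lemma 8 applies to $U_i$.

For (a), let $s$ be headed in $\Sigma_i$, and rewrite its aliens to clean terms. Those that are now atoms, or are headed in $\Sigma_i$, merge into the top layer. Hence $s\to^*|w|$, where $w$ is a $\Sigma_i$-term over $U_i$ with clean leaves.

If $\langle s\rangle\in P_i$, then $|w|$ is clean. Otherwise $y=\langle s\rangle$ lies in $K_i\cup\mathbb A$. Since $M=F_i(K_i)$, the term $\overline w$ is $\mathcal T_i$-convertible to the normal form $y$. By CR\*, it rewrites to $y$. Lemma 8 then rewrites $|w|$ to an atom or to a member of $U_i$. This has smaller height, so induction applies.

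For (b), assume by (a) that $s$ and $t$ are clean. If their value lies in $K\cup\mathbb A$, both terms are that leaf. Otherwise it lies in some $P_i$, and $s=|v|$ and $t=|w|$ for $\Sigma_i$-terms $v,w$ over $U_i$. The terms $\overline v$ and $\overline w$ are $\mathcal T_i$-convertible, so they have a common reduct. Lift both derivations by Lemma 8(2), and join the results by Lemma 8(1).

Statement (b), for all $h$, gives confluence. ∎

## 6. Verifying the Hypotheses

### 6.1. Unification Modulo Standard Theories

We use two published decidability results. In a *twisted* equation, an unknown may occur under a permutation of the generators, taken from a given finite group. Solvability of finite systems of twisted equations is decidable in finitely generated free monoids with regular constraints on the unknowns [11]. It is also decidable in finitely generated free groups with rational constraints [10]. The generators and the group are part of the input.

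**Proposition 1.** *The following theories have U\*:*

1. *$\mathcal F$ and $\mathcal C$;*
2. *associativity, with or without a unit, and groups;*
3. *$\mathcal{AC}$, with or without a unit, and abelian groups;*
4. *semilattices, exclusive or, and Boolean rings;*
5. *one quantifier satisfying $\forall_C$, $\forall_e$, or both.*

*Proof.* Take a flat restricted problem with $N$ variables and atoms $A$. By Lemma 3, consider only solutions supported by $A$.

*Case 1.* Given a solution $\sigma$, let $O$ be the union of the orbits of its values. Define a pruning map $\rho$ that fixes atoms and constants. For $m=f([\bar a_1]m_1,\dots)$, put

$$\rho(m)=f([\bar a_1]\rho(m_1),\dots)$$

if $m\in O$ and $f$ occurs in the problem. Otherwise put $\rho(m)=d$.

This map respects $\alpha$ and $\mathcal C$, is equivariant, and introduces no constant except $d$. Since the problem is flat, $\rho\sigma$ is a solution. Sizes decrease along a branch, so the symbols retained on it come from distinct orbits in $O$. The values of $\rho\sigma$ therefore have depth at most $N$. Finitely many such terms are supported by $A$, and we can try them all.

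*Cases 2–4.* These theories are first-order. Let $Y$ be the finite set of atoms and constants supported by $A$. By Lemma 3, we may work in the free algebra on $Y$, on which $\mathrm{Sym}(A)$ acts by permuting generators.

If $a\#m$, then some representative of $m$ has no generator with $a$ in its support. So replacing all such generators by $d$ does not change $m$. The freshness constraints and the restrictions on $X$ thus amount to confining $X$ to the subalgebra generated by a computable subset of $Y$.

In case 2, we obtain twisted equations with regular or rational constraints. In case 3, we obtain linear constraints over $\mathbb N$ or $\mathbb Z$ on the multiplicities of generators. In case 4, the free algebra on $Y$ is finite and computable.

*Case 5.* A term has the form $\forall[b_1]\cdots\forall[b_k]y$, with distinct binders and a leaf $y$. Its *core* is obtained by deleting the binders outside $\mathrm{supp}(y)$. Cores are compared up to $\alpha$, and also up to the order of binders if $\forall_C$ is present. Only finitely many cores are supported by $A$.

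With $\forall_e$, an element is determined by its core, so finite search suffices. With $\forall_C$ alone, it is determined by its core and the number $n$ of deleted binders. Guess the cores. An equation $X\approx_?\forall[a]Z$ then requires $n_X=n_Z+1$ if $a$ is fresh for the core of $Z$, and $n_X=n_Z$ otherwise. The remaining equations require $n_X=n_Z$ or $n_X=0$. This linear system is decidable. ∎

**Corollary 1.** *Nominal unification is decidable modulo every finite disjoint union of copies of the theories in Proposition 1.*

This follows from Theorem 5.

### 6.2. A Critical Pair Test

Theorem 3 rules out a decision procedure for ordinary confluence modulo $\mathcal C$. The symmetric form does have one.

**Theorem 7.** *Let $\mathcal R$ be a finite closed system over a finite signature, and let $\mathcal C$ make some binary symbols commutative. Suppose that $\mathcal R$ terminates modulo $\mathcal C$ on terms with symmetric constants. Then it is decidable whether $\mathcal R$ is confluent modulo $\mathcal C$ on these terms.*

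*Proof.* Rewriting is effective, finitely branching and terminating, so joinability is decidable. By Newman's lemma, only proper overlaps need checking.

For each pair of rules, fix copies $\nabla_j\vdash l_j\to r_j$ with disjoint atoms and variables. By (Cl) and equivariance, this loses no generality. The overlaps at a symbol position $l_1=D[l']$ are given by the solutions $\sigma$, in the models $F_{\mathcal C}(K)$, of

$$\{l'\approx_?l_2\}\cup\nabla_1\cup\nabla_2.$$

Their reducts are $r_1\sigma$ and $D[r_2]\sigma$.

Flatten this problem. Let $A$ be the set of atoms of the two copies, and let $N$ count all variables, including those of the copies. Call a solution *small* if its values are supported by $A$ and have depth at most $N$. The number of its constants and the sizes of their supports are then bounded. Up to renaming constants, the small solutions can therefore be listed and their reducts tested.

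It remains to show that these tests suffice. Given any solution $\sigma$, let $B$ be the set of atoms outside $A$ in the supports of its values. Let $H$ be the group of permutations fixing $B$ pointwise.

Choose an element $m$ in each $H$-orbit of $F_{\mathcal C}(K)$. Introduce a constant $c_m$ with support $S=\mathrm{supp}(m)\setminus B$, whose group consists of the permutations of $S$ fixing $m$. For $\pi\in H$, put $c_{\pi\cdot m}=\pi\cdot c_m$. The elements $m$ and $c_m$ have the same stabiliser in $H$, so $m\mapsto c_m$ is well defined and injective.

Prune as in Proposition 1, with three changes:

- $O$ is the union of the $H$-orbits of the values of $\sigma$;
- bound atoms are chosen outside $B$;
- each pruned element, each constant and each atom of $B$, say $m$, is replaced by $c_m$.

This pruning commutes with $H$ and removes $B$ from supports. It therefore gives a small solution $\sigma'$.

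Let $h$ send $c_m$ to $m$, send other constants to $d$, and fix atoms. It is supported by $B$, and $\hat h\sigma'=\sigma$. The copies have no atom in $B$. By Lemma 1, $\hat h$ sends a join of the reducts for $\sigma'$ to a join of those for $\sigma$. ∎

## 7. Optimality

### 7.1. One Associative-Commutative Symbol Is a Complete Test

**Theorem 8.** *Let P be W, U or CR, and let $\mathcal T$ be a consistent closed theory, given as a rewrite system if P is CR. Then*

$$\mathcal T\text{ has P}^*\iff\mathcal T\cup\mathcal F\cup\mathcal{AC}\text{ has P}.$$

*The theories with P\* form the largest class that contains $\mathcal F$ and $\mathcal{AC}$, is closed under finite disjoint unions, and consists of theories with P.*

*Proof.* The theories $\mathcal F$ and $\mathcal{AC}$ have U\* by Proposition 1. They have W\*, by comparing terms or multisets of leaves. They have CR\*, since their rewrite relations are empty or reversible. Theorems 4–6 give the forward implication.

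For the converse, we encode symmetric constants. Let $c$ have type $(S,G)$, and list $S$ as $\bar b$. With new free symbols $k_c,j_c$ and the $\mathcal{AC}$ symbol $+$, put

$$\ulcorner c\urcorner=k_c\Big(\sum_{\pi\in G}j_c(\pi\cdot\bar b)\Big).$$

Apply Theorem 1 to $M=F_{\mathcal T\cup\mathcal F\cup\mathcal{AC}}(\{d\})$, indexing the layers by their theories. The summands are distinct generators of the free $\mathcal{AC}$-model. A permutation fixes their sum exactly when it restricts to an element of $G$. So the value of $\ulcorner c\urcorner$ has type $(S,G)$. Different constants give different orbits in $P_{\mathcal F}\subseteq K_{\mathcal T}$.

*Word problem.* The encoding embeds $K$ in $K_{\mathcal T}$. By Lemma 2, it embeds $F_{\mathcal T}(K)$ in $M$. This reduces W\* for $\mathcal T$ to W for the union.

*Confluence.* The encoding maps $\mathrm{Tm}(K)$ injectively and equivariantly to terms modulo $\mathcal{AC}$, so it preserves supports. It sends steps to steps by Lemma 1.

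Symbols of $\mathcal T$ occur only outside the codes, and left-hand sides contain no other symbols. Thus, in any redex of an encoded term, variables are matched by encoded subterms. Every step from an encoded term is therefore the encoding of a step. So joins can be decoded.

*Unification.* Let $\Gamma$ be a restricted problem with atoms $A$, listed as $\bar a$. Count $d$ as a constant below all variables. If $X_1,\dots,X_r$ are the variables below $c$, use instead

$$\ulcorner c\urcorner=k_c\Big(\sum_{\pi\in G}j_c(\pi\cdot\bar b),\ [\bar a]X_1,\dots,[\bar a]X_r\Big).$$

Under a valuation supported by $A$, the added arguments have empty support. So the value of this code still has type $(S,G)$. Let $\Gamma'$ be the unification problem obtained by replacing constants with their codes.

Given a solution of $\Gamma$ supported by $A$, proceed along the order. Send a constant to the value of its code. Send a variable to the image of its value under the assignment of constants already made. As in Lemma 6, this solves $\Gamma'$.

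Conversely, let $\tau$ solve $\Gamma'$ and be supported by $A$. Let $m_c$ be the value of $\ulcorner c\urcorner$. Define $h$ on $K_{\mathcal T}$ by $h(\pi\cdot m_c)=\pi\cdot c$, sending everything else to $d$. Then $\hat h\tau$ satisfies the constraints of $\Gamma$.

For the restrictions, let $X<c$. In the free $\mathcal F$-model $M$, the element $\tau(X)$ is a proper subterm of $m_c$. So it is not in the orbit of $m_c$, which settles the case $\tau(X)\in K_{\mathcal T}\cup\mathbb A$.

Otherwise $\tau(X)\in P_{\mathcal T}$. Up to a permutation, it is then a leaf of the unique $\mathcal F$-term for $m_c$. By Theorem 1(2), it has smaller rank than $m_c$, and is represented using constants of still smaller rank. None of these lies in the orbit of $m_c$. This holds for all $c>X$, so $\hat h\tau$ obeys the restrictions.

It remains to prove the last assertion. The properties W\* and CR\* pass to unions by Theorems 4 and 6. If $\mathcal T_1$ and $\mathcal T_2$ have U\*, then $\mathcal T_1\cup\mathcal T_2\cup\mathcal F\cup\mathcal{AC}$ has U by Theorem 5. Hence $\mathcal T_1\cup\mathcal T_2$ has U\*. Maximality follows from the equivalence. ∎

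**Remark 1.** Commutativity would not be a complete test. By induction, the group in the type of a term with rigid constants, modulo $\mathcal C$, is a 2-group. Indeed, it has a subgroup of index at most two that embeds in the product of the groups of its arguments. So a term fixed by $(a_1\,a_2\,a_3)$ has none of these atoms free. The argument of Lemma 4 shows that $\mathcal R_3\cup\mathcal F\cup\mathcal C$ has W. But $\mathcal R_3\cup\mathcal{AC}$ does not, by Lemma 5 with $w=a_1+a_2+a_3$.

### 7.2. Which First-Order Theories Can Always Be Added

Let $\mathcal E$ be first-order. A variable is *essential* in $t$ if it occurs in every term $\mathcal E$-equal to $t$. The essential variables form the least support of the class of $t$ under permutations of variables. Call $\mathcal E$ *rigid* if every permutation of variables that fixes a class fixes each of its essential variables. Associativity and groups are rigid, whereas $\mathcal C$ and $\mathcal{AC}$ are not.

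**Theorem 9.** *Let $\mathcal E$ be a consistent first-order theory with a decidable word problem. The following are equivalent:*

1. *$\mathcal E$ is rigid;*
2. *for every consistent closed $\mathcal T$, if $\mathcal T\cup\mathcal F$ has W, then so does $\mathcal T\cup\mathcal F\cup\mathcal E$.*

*Proof.* Suppose $\mathcal E$ is not rigid. Then some term $t$ is fixed modulo $\mathcal E$ by a permutation $\varphi$ of its essential variables of prime order $p$. For each $p$-cycle of $\varphi$, choose a new unary free symbol $k$, and replace its variables in order by $k(a_1),\dots,k(a_p)$. Replace the other variables by distinct nullary free symbols.

By Theorem 1, these terms are distinct generators for $\mathcal E$ in the free model of $\mathcal R_p\cup\mathcal F\cup\mathcal E$. The resulting element $w$ lies in $P_{\mathcal E}$, since it has at least two essential generators. It is fixed by $\gamma$. Swapping $a_1$ with a new atom changes its essential generators, so $a_1\in\mathrm{supp}(w)$. By Lemmas 4 and 5, statement 2 fails for $\mathcal T=\mathcal R_p$.

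Now suppose $\mathcal E$ is rigid and $\mathcal T\cup\mathcal F$ has W. Put $N=F_{\mathcal T\cup\mathcal F}(\{d\})$. Call a type *realised* if an element of $N$ has it. Types in $N$ are computable, so a term $t_c$ of the same type as $c$ can be found by search whenever one exists.

Let $L$ consist of finitely many orbits of realised types. The map $c\mapsto k_c(t_c)$, with distinct new free symbols $k_c$, embeds $F_{\mathcal T}(L)$ in $N$, by Theorem 1 and Lemma 2. So equality in $F_{\mathcal T}(L)$ is decidable.

We claim that every element $m$ of $F_{\mathcal T\cup\mathcal F\cup\mathcal E}(K)$ has a realised type when $K$ consists of rigid constants. The proof is by induction on rank.

- For atoms and rigid constants, apply a free symbol to the atoms of the support.
- If $m\in P_{\mathcal T}$, use the embedding just constructed.
- If $m\in P_{\mathcal F}$, use the same replacement of leaves, with symbols $k_c$ not occurring in $m$. It is injective on the orbit of $m$, since $\mathcal F$ has no identities.
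- If $m\in P_{\mathcal E}$, rigidity says that a permutation of atoms fixes $m$ exactly when it fixes each essential generator of $m$. These have smaller rank. Apply a free symbol to elements of $N$ with the same types as these generators.

Finally, run the algorithm of Theorem 4. Its queries to $\mathcal T$ involve only realised types, so they are decidable. Its queries to $\mathcal F$ are syntactic. Its queries to $\mathcal E$ are ordinary first-order word problems. ∎

## 8. Related Work

The proofs in §5 build on the first-order ones. Theorem 4 follows the method of abstracting foreign subterms that goes back to Pigozzi [20]. The guess of identifications, indices and an order is due to Baader and Schulz [5], as is the encoding of restrictions by free symbols. Cleaning a term before comparing its layers follows Jouannaud's proof [16] of Toyama's theorem. What is new is the failure of these theorems for closed nominal theories, and the necessary and sufficient role of symmetric constants in restoring them.

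Permutation symmetries are known to complicate nominal unification modulo commutativity [3]. They led to the fixed-point constraints of Ayala-Rincón, Fernández and Nantes-Sobrinho [4]. Caires-Santos, Fernández and Nantes-Sobrinho studied their semantics in strong and general nominal sets, and obtained a finitary algorithm modulo commutativity [8, 9]. Their constrained variables are the closest precursor of our constants. The description of an orbit by a support and a group is standard [21].

Boudet and Contejean [7] combine unification algorithms for higher-order patterns modulo disjoint first-order theories, including commutative and associative-commutative ones. Equations that permute the arguments of an unknown are central there too. Theorem 5 also allows binders and freshness conditions in the axioms. We know of no earlier decision procedure for nominal unification modulo associativity or groups. In those cases, the difficult part is supplied by [10, 11].

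Confluence is known not to be modular for higher-order rewriting [2], where built-in substitution can act inside foreign subterms. Nominal rewriting has no such substitution, and Theorem 2 uses only $\alpha$-equivalence and freshness. Narendran and Otto [18] proved a related undecidability result for strings with two commuting letters. Theorem 3 concerns a commutative binary symbol, for which the first-order problem is decidable.

## 9. Conclusion and Future Work

A closed nominal theory can observe the symmetries of foreign subterms. This breaks the classical transfer theorems, and constants recording those symmetries restore them. In particular, convergence of $\mathcal R$ does not imply the convergence modulo $\mathcal E$ required for narrowing, even when they share no symbol. Theorems 6 and 7 give ways to establish the confluence part of that requirement.

Our combination results require closed axioms and disjoint binding signatures. They do not split a law such as scope extrusion, which connects a binder to another operator. Extending them to shared constructors, and determining the complexity of the problems in Corollary 1, are natural next steps.
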